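# How much reach can a ReLU decoder keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise normal reach of Hauschultz et al. (2022) certifies that an observation projects uniquely onto the image of a decoder. Unlike the global reach, it is positive almost everywhere on the polyhedron spanned by a ReLU network. We ask how much of it survives when ReLU decoders approximate a smooth manifold arbitrarily well. The answer is governed by the *nuclear* norm of the second fundamental form $\mathrm{II}$. For $t$ below the pointwise normal reach of the manifold, the largest fraction of volume that can keep reach above $t$ lies between $1-t\|\mathrm{II}\|_*$ and $(1+t\|\mathrm{II}\|_*/9)^{-1}$. This holds in every dimension and codimension, for networks of any size. For curves and hypersurfaces the fraction is exactly $\prod_i(1-t|\kappa_i|)$, where the $\kappa_i$ are the principal curvatures. In latent dimension $d$, the best ReLU decoders therefore lose a factor of order $d$ on a sphere, and of order $d^2$ in the worst case.

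## 1 Decoders as polyhedra

An ideal encoder returns the nearest point of the set $\mathcal M\subset\mathbb R^D$ spanned by the decoder. To decide whether this point is unique, Hauschultz et al. (2022) localize a formula of Federer (1959) and define the *pointwise normal reach*

$$
r_N(x)=\inf_{y\in\mathcal M\setminus\{x\}}R(x,y),\qquad R(x,y)=\frac{|y-x|^2}{2\,|P_{N_x\mathcal M}(y-x)|}.\tag{1}
$$

Here $P_{N_x\mathcal M}$ projects onto the normal space. If $v$ is normal at $x$ and $|v|<r_N(x)$, then $x$ is the only nearest point to $x+v$. This gives both a test for observations and a regularizer.

All their decoders use ELU activations. With ReLU activations the decoder is piecewise affine, and its image is a polyhedron. A single crease makes the global reach zero, but (1) stays positive inside the faces, so the test still applies.

**But does the activation matter once the network is large?** If decoders converge in $C^2$ to an embedding, their pointwise normal reach converges too. For ReLU decoders two effects compete: a finer polyhedron has shallower creases, but every point is closer to one. The network is also free to hide its creases in a small region, to nest them at many scales, or to bend into unused ambient directions. It is not clear how well the best arrangement can do.

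**In this paper** we determine this, exactly for curves and hypersurfaces and up to absolute constants in general. Curvature limits the reach of a smooth manifold through the operator norm, $r_N\le1/\|\mathrm{II}\|$. We show that the best *median* reach of accurate ReLU decoders near a point $x$ lies between

$$
\min\Big\{r_N(x),\frac1{2\|\mathrm{II}_x\|_*}\Big\}\qquad\text{and}\qquad\min\Big\{r_N(x),\frac9{\|\mathrm{II}_x\|_*}\Big\}.
$$

The main difficulty is an upper bound whose constant does not depend on dimension. We obtain it by transporting Lebesgue measure onto the flat pieces and testing the resulting jumps against a harmonic field.

## 2 Reach under piecewise affine approximation

We first make the question precise and reduce it to a periodic problem. We then prove two upper bounds and construct decoders that match them.

### 2.1 Defining retained reach

Let $Z=[0,1]^d$ and $k=D-d\ge1$. Fix an injective $C^2$ map $f:Z\to\mathbb R^D$ with Jacobian of rank $d$, and put $\mathcal M=f(Z)$. We write $\operatorname{vol}$ for $d$-dimensional Hausdorff measure.

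A *ReLU decoder* is a continuous map $Z\to\mathbb R^D$ that is affine on each of finitely many polytopes covering $Z$. These are exactly the maps computed by ReLU networks (Arora et al., 2018). A point of its image is *regular* if the image agrees nearby with an affine $d$-plane. Almost every point is regular, and (1) is positive and continuous on the regular points.

Throughout, $f_n$ is a sequence of ReLU decoders converging uniformly to $f$. We assume neither injectivity nor convergence of derivatives. Put $\mathcal M_n=f_n(Z)$ and, for $t>0$,

$$
G_n(t)=\{x\in\mathcal M_n\text{ regular}: r_N^{\mathcal M_n}(x)>t\}.
$$

Without a superscript, $r_N$ refers to $\mathcal M$.

**Definition 2.1.** A function $\theta$ on $\mathcal M$ is a *retained fraction at level $t$* if $\operatorname{vol}|_{G_n(t)}$ converges weakly to $\theta\operatorname{vol}|_{\mathcal M}$ along a subsequence.

**Definition 2.2.** For a symmetric bilinear map $A:\mathbb R^d\times\mathbb R^d\to\mathbb R^k$, the *operator norm* and *nuclear norm* are

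$$
\|A\|=\max_{|e|=1}|A(e,e)|,\qquad
\|A\|_*=\min\Big\{\sum_l|c_l| : A(x,x)=\sum_lc_l\langle e_l,x\rangle^2,\ c_l\in\mathbb R^k,\ |e_l|=1\Big\}.
$$

The two norms are dual under $\langle A,\Lambda\rangle=\sum_{a,b}\langle A_{ab},\Lambda_{ab}\rangle$. Polarization gives $|A(x,y)|\le\|A\||x||y|$. By Carathéodory's theorem, the number of terms needed in the minimum is bounded in terms of $d$ and $k$.

Letting $y\to x$ in (1) gives $r_N(x)\le1/\|\mathrm{II}_x\|$ at interior points of $\mathcal M$. More precisely, $1/R(f(z),f(z+se))$ extends continuously to $s=0$ as a function of $z$, the unit vector $e$, and $s$. Hence $1/r_N$ is continuous on the interior.

### 2.2 Flat models

Under magnification, $\mathcal M$ becomes the graph of a quadratic map, and $G_n(t)$ becomes a family of affine pieces near that graph.

**Definition 2.3.** Let $V(y)=\frac12A(y,y)$. A *flat model* for $A$ is a nonempty, locally finite family of disjoint closed cubes $E_j\subset\mathbb R^d$, with affine maps $a_j:\mathbb R^d\to\mathbb R^k$ having linear parts $B_j$, such that:

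1. For every $j$ and $m\in\mathbb Z^d$, the cube $E_j+m$ is some $E_i$, and $(a_i-V)(y+m)=(a_j-V)(y)$ for all $y$.
2. For $x\in E_i$ and $x'\in E_j$,
$$
\|B_i-B_j\|\le|x-x'|,\qquad|a_i(x)-a_j(x)|\le\tfrac12|x-x'|^2.\tag{2}
$$

Its *density* $\alpha\in(0,1)$ is the measure of $E=\bigcup_jE_j$ in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$.

The following reduction is proved in Appendix A.1.

**Lemma 2.4.** *Fix $t>0$.*

*(a) If $x_n\in G_n(t)$ converge to $x$ along a subsequence, then $x\in\mathcal M$, $r_N(x)\ge t$, and $T_{x_n}\mathcal M_n\to T_x\mathcal M$.*

*(b) The volumes of the $G_n(t)$ are bounded. Every weak limit of $\operatorname{vol}|_{G_n(t)}$ is given by a retained fraction $0\le\theta\le1$ that vanishes where $r_N<t$.*

*(c) For almost every $x$, all $0<s<t$ and all $0<\theta'<\theta(x)$, there is a flat model for $s\,\mathrm{II}_x$ of density at least $\theta'$.*

A packing argument now gives the first bound. For a unit normal $v$, let $\kappa_1(v),\dots,\kappa_d(v)$ be the eigenvalues of $\langle v,\mathrm{II}_x\rangle$.

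**Theorem 2.5.** *Every retained fraction at level $t$ satisfies, almost everywhere,*

$$
\theta\le\min_{|v|=1}\prod_{i=1}^d\big(1-t|\kappa_i(v)|\big)_+ .
$$

*Proof.* We may assume $\theta(x)>0$, so that $t\|\mathrm{II}_x\|\le1$. Take a flat model for $A=s\,\mathrm{II}_x$. Let $S=\langle v,A\rangle$, and choose an orthogonal matrix $O$ with $OS=|S|$. For $0<\lambda<1$, define

$$
\Psi(y)=y-\lambda OB_j^\top v\qquad(y\in E_j).
$$

This map translates each cube, and it is injective by (2). Periodicity gives $\Psi(y+m)=\Psi(y)+(I-\lambda|S|)m$. So $\Psi$ embeds $E/\mathbb Z^d$, preserving measure, into a torus of volume $\det(I-\lambda|S|)$. Hence $\alpha\le\det(I-\lambda|S|)$. Let $\lambda\to1$, $s\to t$ and $\theta'\to\theta(x)$. ∎

### 2.3 The nuclear norm bound

Theorem 2.5 sees one normal direction at a time, so it cannot detect a loss of more than order $d$. To use all directions together, we assign every point of $\mathbb R^d$ to a cube. The assignment is an optimal transport with a capacity constraint, a periodic version of the Wasserstein projection studied by De Philippis et al. (2016). Integrals of periodic functions are taken over one period.

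**Lemma 2.6.** *Given a flat model of density $\alpha$, put $L=2\log(1/\alpha)$. There is a periodic Lipschitz function $\phi\ge0$, with $\frac12|y|^2-\phi$ convex, such that:*

*(a) $T(y):=y-\nabla\phi(y)\in E$ and $|\nabla\phi|^2\le2\phi$ almost everywhere;*

*(b) $E_0=\{\phi=0\}$ has density $\alpha_0\ge\alpha/(1+\alpha)$;*

*(c) the absolutely continuous part of $\Delta\phi$ is at most $L$.*

*Proof.* Put $\gamma=\alpha^{-2}$. For continuous periodic $\psi\ge0$ on $E$, define

$$
\phi_\psi(y)=\min_{x\in E}\big\{\psi(x)+\tfrac12|x-y|^2\big\},\qquad
\mathcal J(\psi)=\int\phi_\psi-\gamma\int_E\psi .
$$

Replacing $\psi$ by $\sup_y\{\phi_\psi(y)-\frac12|\cdot-y|^2\}$ keeps it nonnegative, does not increase it, and leaves $\phi_\psi$ unchanged. By periodicity the new function is $\sqrt d$-Lipschitz. Subtracting its minimum over $E$ does not decrease $\mathcal J$, since $\gamma\alpha>1$. By Arzelà–Ascoli, $\mathcal J$ has a maximizer $\psi$. Let $\phi=\phi_\psi$.

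The function $\frac12|y|^2-\phi$ is a supremum of affine functions. Where $\phi$ is differentiable, the minimizing $x$ is unique and equals $T(y)$. Together with $\psi\ge0$, this gives (a).

Varying $\psi$ in a continuous periodic direction $g\ge0$ gives $\int g\circ T\le\gamma\int_Eg$. Equality holds if $g$ has compact support in $\{\psi>0\}$, because then both signs of the variation are allowed. Thus the image of Lebesgue measure under $T$ has density at most $\gamma$, with equality on $\{\psi>0\}$. Moreover $\{\psi=0\}=E_0$, and $T$ is the identity there. Counting mass gives $1\ge\alpha_0+\gamma(\alpha-\alpha_0)$, which is (b).

By Alexandrov's theorem, $T$ is differentiable at almost every $y$, with symmetric derivative having eigenvalues $\lambda_i\ge0$. At such a point it maps the ball $B_r(y)$ into a set of volume at most $(\prod_i\lambda_i+o(1))|B_r|$. The density bound forces $\prod_i\lambda_i\ge1/\gamma$. Therefore

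$$
\Delta\phi(y)=\sum_i(1-\lambda_i)\le-\sum_i\log\lambda_i\le L.\qquad∎
$$

The singular part of $\Delta\phi$ is nonpositive by convexity. Hence

$$
\mu=L\,dy-\Delta\phi
$$

is a nonnegative measure on $\mathbb T$ of mass $L$. It will dominate the jumps of $T$. Although $\mu$ has a singular part, its action on harmonic functions is controlled without any dimensional constant.

**Lemma 2.7.** *If $\zeta\in L^2(\mathbb T;\mathbb R^k)$ is harmonic on $\Omega=\{\phi>0\}$, then*

$$
\int_\Omega\big(|\zeta|+\sqrt{8\phi}\,|\nabla\zeta|\big)\,d\mu\le L\sqrt{4L+9}\;\|\zeta\|_2 ,
$$

*where $|\nabla\zeta|$ is the Frobenius norm.*

*Proof.* Since $\phi$ is Lipschitz and $\nabla\phi$ has bounded variation, every smooth $b$ satisfies

$$
\Delta b(\phi)=b'(\phi)(L-\mu)+b''(\phi)|\nabla\phi|^2.\tag{3}
$$

Choose a smooth $\beta$ with $\beta=0$ on $[0,\varepsilon]$, $\beta'=1$ on $[2\varepsilon,\infty)$, and $0\le\beta''\le2/\varepsilon$. Then $\beta(\phi)\le\phi$, and $\beta(\phi)$ has compact support in $\Omega$. By Lemma 2.6(a), $\beta''(\phi)|\nabla\phi|^2\le8\cdot\mathbf 1_{S_\varepsilon}$, where $S_\varepsilon=\{\varepsilon\le\phi\le2\varepsilon\}$.

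Test (3), with $b=\beta$, against $|\zeta|^2$. Since $\Delta|\zeta|^2=2|\nabla\zeta|^2$ on $\Omega$,

$$
\int\beta'(\phi)|\zeta|^2d\mu+2\int\beta(\phi)|\nabla\zeta|^2\le L\|\zeta\|_2^2+8\int_{S_\varepsilon}|\zeta|^2 .
$$

The last term tends to zero with $\varepsilon$. Writing $X=\int_\Omega|\zeta|^2d\mu$ and $Y=\int_\Omega\phi|\nabla\zeta|^2$, Fatou's lemma gives $X+2Y\le L\|\zeta\|_2^2$.

Next test (3), with $b=\beta^2/2$, against the subharmonic function $|\nabla\zeta|^2$. This gives

$$
\int\beta(\phi)\beta'(\phi)|\nabla\zeta|^2d\mu\le(L+2)Y+8\int_{S_\varepsilon}\phi|\nabla\zeta|^2 .
$$

As $Y<\infty$, we obtain $\int_\Omega\phi|\nabla\zeta|^2d\mu\le(L+2)Y$. Two applications of Cauchy–Schwarz now bound the integral in the lemma by

$$
\sqrt L\Big(\sqrt X+\sqrt{8(L+2)Y}\Big)\le\sqrt{L(4L+9)(X+2Y)}\le L\sqrt{4L+9}\,\|\zeta\|_2.\qquad∎
$$

For the main bound we need two facts about functions of bounded variation (Ambrosio, Fusco and Pallara, 2000, Theorems 3.78 and 4.17).

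- If $T\in BV_{\rm loc}$, then $\mathcal H^{d-1}$-almost every point where $T$ has no approximate limit is a jump point, with traces $T^\pm$ and normal $\nu$. On the jump set, $DT=(T^+-T^-)\otimes\nu\,\mathcal H^{d-1}$.
- In a locally finite partition into sets of locally finite perimeter, $\mathcal H^{d-1}$-almost every point of the reduced boundaries has density $\frac12$ for exactly two of the sets.

**Theorem 2.8.** *Every retained fraction at level $t$ satisfies, almost everywhere,*

$$
\theta\le\frac1{1+t\|\mathrm{II}\|_*/9}.
$$

*Proof.* By Lemma 2.4(c), it suffices to prove $\|A\|_*\le9(1/\alpha-1)$ for every flat model.

*A discontinuous extension.* On $Y_j=T^{-1}(E_j)$ put $u=a_j$ and $B=B_j$. Then $w=u-V$ is periodic. Distinct cubes are at least some $\delta_0>0$ apart, so $\mathbf 1_{Y_j}$ is a Lipschitz function of $T\in BV_{\rm loc}$. As $T(y)-y$ is bounded, the $Y_j$ form a locally finite partition into sets of finite perimeter. Let $\Sigma$ be the union of their reduced boundaries.

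At almost every $y\in\Sigma$, the map $T$ jumps between two different cubes, by a distance $\delta=|T^+-T^-|\ge\delta_0$. The measure $DT$ is symmetric and positive semidefinite, so its jump part has trace $\delta\,\mathcal H^{d-1}$. With Lemma 2.6(c), this gives

$$
\delta\,\mathcal H^{d-1}|_\Sigma\le\mu.\tag{4}
$$

Lemma 2.6(a) gives $|T^\pm-y|\le\sqrt{2\phi(y)}$, and hence $\delta\le\sqrt{8\phi}$. Writing $[\,\cdot\,]$ for the jump across $\Sigma$, we get from (2)

$$
\|[B]\|\le\delta,\qquad|[u]|\le\tfrac12\delta^2+\delta\sqrt{2\phi}\le\delta\sqrt{8\phi}.\tag{5}
$$

In the sense of distributions,

$$
\Delta w=-\Delta V+[B]\nu\,\mathcal H^{d-1}|_\Sigma+\operatorname{div}\big([u]\otimes\nu\,\mathcal H^{d-1}|_\Sigma\big).\tag{6}
$$

The surface measures are supported in the compact subset $\{\phi\ge\delta_0^2/8\}$ of $\Omega$. Its complement is a neighbourhood of $E_0$ on which $u$ is locally affine, so $D^2w=-A$ there.

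*A harmonic test field.* Choose $\Lambda$ with $\|\Lambda\|\le1$ and $\langle\Lambda,A\rangle=\|A\|_*$. Define $\zeta$ by its Fourier coefficients:

$$
\hat\zeta(0)=0,\qquad\hat\zeta(m)=\frac{\Lambda(m,m)}{|m|^2}\,\widehat{\mathbf 1_{E_0}}(m)\quad(m\ne0).
$$

Parseval's identity gives $\|\zeta\|_2^2\le\alpha_0(1-\alpha_0)$. Moreover

$$
\Delta\zeta=\sum_{a,b}\Lambda_{ab}\,\partial_a\partial_b\mathbf 1_{E_0},
$$

so $\zeta$ is harmonic on $\Omega$. Test this equation against a mollification of $w$, use (6), and let the mollification radius tend to zero. The constant $\Delta V$ drops out because $\zeta$ has mean zero. The surface terms converge because $\zeta$ is smooth near their support. The result is

$$
-\alpha_0\|A\|_*=\int_\Sigma\big(\langle\zeta,[B]\nu\rangle-\langle\partial_\nu\zeta,[u]\rangle\big)\,d\mathcal H^{d-1}.
$$

By (4), (5) and Lemma 2.7, the right side has absolute value at most $L\sqrt{4L+9}\,\|\zeta\|_2$. Since $(1-\alpha_0)/\alpha_0\le1/\alpha$, we conclude that

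$$
\|A\|_*\le L\sqrt{(4L+9)/\alpha}.\tag{7}
$$

*The constant.* Since $\alpha=e^{-L/2}$, the right side of (7) is at most $9(1/\alpha-1)$ exactly when $L^2(4L+9)\le324\sinh^2(L/4)$. Using $\sinh^2x\ge x^2+x^4/3$, this follows from $\frac{27}{64}L^2-4L+\frac{45}4\ge0$. That quadratic has negative discriminant. ∎

### 2.4 Building decoders that keep reach

We approximate each square in a decomposition of $\mathrm{II}$ by its tangent lines, using a different scale for each square. For $h>0$ let

$$
p_h(s)=\max_{j\in\mathbb Z}\big(jhs-\tfrac12j^2h^2\big)=\tfrac12s^2-\tfrac12\operatorname{dist}(s,h\mathbb Z)^2 .
$$

Given an optimal decomposition $A(x,x)=\sum_{l=1}^mc_l\langle e_l,x\rangle^2$ and $h<1$, define a piecewise affine map and its *phases* by

$$
P_h(x)=\sum_lc_l\,p_{h^l}(\langle e_l,x\rangle),\qquad
\tau_l(x)=1-2\operatorname{dist}\big(\langle e_l,x\rangle/h^l,\mathbb Z\big).
$$

Call $A$ *scalar* if its values lie in a line $\mathbb Rv$, with $|v|=1$. In that case we use the spectral decomposition $c_l=\kappa_lv$, which is optimal by duality. Put

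$$
K(\tau)=\begin{cases}\max_l|\kappa_l|/\tau_l&\text{if $A$ is scalar},\\[2pt]\max_l\big(|c_l|/\tau_l+\sum_{j>l}|c_j|\big)&\text{otherwise.}\end{cases}
$$

We write $\operatorname{Rem}g(x,x')=g(x')-g(x)-Dg(x)(x'-x)$.

**Lemma 2.9.** *If all phases at $x$ are at least $\eta>0$, then for every $x'$,*

$$
|\operatorname{Rem}P_h(x,x')|\le\tfrac12(1+h/\eta)^2K(\tau(x))\,|x'-x|^2 .
$$

*For $x$ uniform on a parallelepiped, the phases converge in law to independent uniform variables on $[0,1]$ as $h\to0$. For such variables, $\mathbb P(K<1/t)\ge1-t\|A\|_*$. In the scalar case, $\mathbb P(K<1/t)=\prod_l(1-t|\kappa_l|)_+$.*

*Proof.* Consider $\rho=\operatorname{Rem}p_h(s,s+b)$ at a point of phase $\tau>0$. Translating by $h\mathbb Z$, we may assume $|s|=(1-\tau)h/2$. Then $\rho=p_h(s+b)\ge0$, and

$$
\rho=0\ \text{ if }|b|\le\tfrac12\tau h,\qquad\rho\le\tfrac12(|b|+h/2)^2,\qquad
\rho\le\max_j\big(|j|h|b|-\tfrac12\tau j^2h^2\big)\le\frac{b^2}{2\tau}.
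$$

In the scalar case, sum the third estimate over the orthonormal directions $e_l$. Otherwise, let $l$ be the first index with a nonzero remainder. The first estimate gives $|x'-x|>\eta h^l/2$, so $h^j/2\le(h/\eta)|x'-x|$ for $j>l$. Apply the third estimate to the index $l$ and the second to all later indices.

For integers $n_l$ that are not all zero, $|\sum_ln_le_l/h^l|\to\infty$ as $h\to0$. The Riemann–Lebesgue lemma therefore gives joint equidistribution of the phases.

The scalar probability is immediate, and it is at least $1-t\sum_l|\kappa_l|$. In the other case put $S_l=\sum_{j\ge l}|c_j|$. We may assume $tS_1<1$, and then

$$
\mathbb P(K<1/t)=\prod_l\Big(1-\frac{t|c_l|}{1-tS_{l+1}}\Big)=\prod_l\frac{1-tS_l}{1-tS_{l+1}}=1-t\|A\|_*.\qquad∎
$$

Appendix A.2 glues these local maps together and proves the following.

**Theorem 2.10.** *There is a single sequence of injective ReLU decoders $f_n\to f$ such that, for every $t>0$, every retained fraction at level $t$ satisfies*

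$$
\theta\ge1-t\|\mathrm{II}\|_*\qquad\text{almost everywhere on }\{r_N>t\}.
$$

*At almost every point of $\{r_N>t\}$ where $\mathrm{II}$ is scalar, $\theta=\prod_i(1-t|\kappa_i|)$.*

The second fundamental form of a curve or hypersurface is scalar everywhere. For these manifolds, one sequence attains Theorem 2.5 at all levels below $r_N$ simultaneously. Setting $\theta=\frac12$ in Theorems 2.8 and 2.10 gives the median bounds of Section 1.

### 2.5 How often does an observation pass the test?

Say that an observation *passes* for $f_n$ if it equals $x+v$, with $x$ regular, $v$ normal at $x$, and $|v|<r_N^{\mathcal M_n}(x)$. This is the Jacobian-based test of Hauschultz et al. with an exact nearest point encoder.

**Corollary 2.11.** *If the data has a continuous, compactly supported density $q$, then*

$$
\limsup_n\mathbb P(\text{pass for }f_n)\le\int_{\mathcal M}\int_{\{v\in N_x\mathcal M:\,|v|<r_N(x)\}}\frac{q(x+v)}{1+|v|\,\|\mathrm{II}_x\|_*/9}\,dv\,dx .
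$$

*For the sequence of Theorem 2.10, the lower limit is at least the same integral with integrand $q(x+v)(1-|v|\|\mathrm{II}_x\|_*)_+$.*

*Proof.* On passing pairs, $(x,v)\mapsto x+v$ is injective, since $|x+v-y|^2-|v|^2=|y-x|^2-2\langle v,y-x\rangle>0$ for $y\in\mathcal M_n\setminus\{x\}$. It preserves volume because the faces are flat. The probability is therefore

$$
\int_0^\infty\int_{G_n(t)}\int_{\{v\in N_x\mathcal M_n:\,|v|=t\}}q(x+v)\,d\mathcal H^{k-1}(v)\,dx\,dt .
$$

For fixed $t$, apply Lemma 2.4(a,b) and Theorem 2.8 or 2.10. Fatou's lemma gives the lower bound. For the upper bound, the integrand in $t$ vanishes for large $t$ and is uniformly bounded for $t\ge\varepsilon$, so reverse Fatou applies there. For large $n$, the range $t<\varepsilon$ contributes at most the probability of the $2\varepsilon$-neighbourhood of $\mathcal M$. This tends to zero with $\varepsilon$. ∎

## 3 Examples

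We now evaluate the bounds. Closed manifolds are treated one coordinate patch at a time. Numerical values use the dimensions $d=128$ and $D=12288$ of the CelebA model of Hauschultz et al. They are evaluations of our formulas, not measurements on that model.

### 3.1 Circles and spheres

The unit sphere $S^d\subset\mathbb R^D$ has $r_N=1$ and a scalar second fundamental form. For $t<1$, the best retained fraction is exactly $(1-t)^d$, whatever the ambient dimension. On a circle, the best limiting distribution of the reach is thus uniform on $[0,1]$. In general the best median is $1-2^{-1/d}$, which is about $0.0054$ for $d=128$.

### 3.2 Rank-one projectors

Let $\mathcal M=\{uu^\top:u\in S^d\}$, with the Frobenius metric. For a unit vector $e\perp u$ and $u'=u\cos a+e\sin a$,

$$
u'u'^\top-uu^\top=\sin a\cos a\,(ue^\top+eu^\top)+\sin^2a\,(ee^\top-uu^\top).
$$

The first term is tangent and the second is normal. Hence $r_N=1/\sqrt2$ everywhere. Identifying $e$ with the unit tangent $(ue^\top+eu^\top)/\sqrt2$, we have $\mathrm{II}(e,e)=ee^\top-uu^\top$. Pairing with $\Lambda(e,e)=ee^\top$ gives $\|\mathrm{II}\|_*\ge d(d+1)/2$.

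Every ReLU approximation therefore has limiting median reach at most $18/(d(d+1))$. For $d=128$ this manifold fits in $\mathbb R^{12288}$, and the median is below $0.0011$, against $0.707$ for the smooth manifold.

### 3.3 Generic curvature

Diagonalizing each of the $k$ coordinates of $A$ gives $\|A\|_*\le dk\|A\|$. Writing each $2x_ax_b$ as a difference of two squares gives $\|A\|_*\le d^2\|A\|$. So the median never needs to drop by more than a factor $2d\min(d,k)$.

This order is typical for the ratio of the two norms. If the coefficients $A_{ab}$, $a\le b$, are independent standard Gaussian vectors, then with high probability $\langle A,A\rangle\gtrsim kd^2$ and, by the usual net argument, $\|A\|^2\lesssim d+k$. Duality gives

$$
\|A\|_*/\|A\|\ge\langle A,A\rangle/\|A\|^2\gtrsim d\min(d,k).
$$

## 4 Related work

The test and regularizer based on (1) are due to Hauschultz et al. (2022). The reciprocal of $r_N$ also appears in geometric analysis as the global tangent-point curvature. Kolasiński, Strzelecki and von der Mosel (2013) characterize $W^{2,p}$ submanifolds, $p>d$, through its integrability. Polyhedra with creases fall outside that class. The instability of the global reach is usually handled by changing the definition, as in the polygonal thickness of Rawdon (2000) or the $\mu$-reach of Chazal, Cohen-Steiner and Lieutier (2009). We keep the definition and study its distribution.

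The nearest approximation result we know is that of Ambrosio, Brena and Conti (2023). They show that scalar piecewise affine functions are dense in energy for the Hessian total variation with the Schatten 1-norm. Thus the matrix nuclear norm measures the least total size of the creases. Total size does not limit how small a region the creases can occupy, so it does not give our upper bounds. We are not aware of an earlier bound on the retained fraction.

Several ideas in the proofs come from elsewhere. Layering at separated scales and bounding by determinants are standard in optimal design. For $d=2$, the expression $\lambda_1+\lambda_2-\lambda_1\lambda_2$ behind our product formula occurs in the relaxation of Kohn and Strang (1986). The field $\zeta$ is of the type used for the bounds of Hashin and Shtrikman (1962). Conditions like (2), and the midpoint argument in Appendix A.1, belong to the theory of $C^{1,1}$ extension (Le Gruyer, 2009). Replacing a covering argument by an obstacle-type potential to remove dimensional constants follows Ouyang, Spector and Stockdale (2026), who do this for Riesz transforms. Our potential comes from optimal transport, so it also controls the jumps between affine pieces.

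## 5 Discussion

Width and depth cannot give an accurate ReLU decoder the pointwise normal reach of a curved manifold. A smooth decoder is limited by its largest curvature, while a ReLU decoder is limited by the sum of the curvatures in an optimal decomposition. Since the upper bounds cover every uniformly convergent sequence, reach regularization cannot remove this loss while the decoder converges to the manifold.

These results concern the certificate. An observation that fails the test may still have a unique projection. A sampling estimator may also miss nearby creases and report a value well above the true reach.

The statements are asymptotic, and we have not tried to make the constructed networks small. When the second fundamental form is not scalar, the exact retained fraction remains open. Our bounds determine the median within a factor of 18, and they do not determine the decay rate for large $t\|\mathrm{II}\|_*$.

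## A Appendix

### A.1 From decoders to flat models

*Proof of Lemma 2.4.* **(a)** Uniform convergence gives $x\in\mathcal M$. Let $W$ be any limit of the tangent planes. Every $y\in\mathcal M$ is a limit of points of $\mathcal M_n$, so

$$
|P_{W^\perp}(y-x)|\le|y-x|^2/(2t).
$$

Letting $y\to x$ shows that $W$ contains the tangent cone of $\mathcal M$ at $x$. This cone spans $T_x\mathcal M$, also at boundary points. Hence $W=T_x\mathcal M$ and $r_N(x)\ge t$.

**(b)** Fix $x\in\mathcal M$ and a small $\varepsilon>0$. By (a), for small $r$ and large $n$, all tangent planes on $G_n(t)\cap B_r(x)$ have slope at most $\varepsilon$ over $T_x\mathcal M$. The normal component of a chord of this set, taken at an endpoint, is at most $r/t$ times its length. Projection onto $T_x\mathcal M$ is therefore injective on the set, with distortion $1+O(\varepsilon+r/t)$.

Compactness of $\mathcal M$ now bounds the volumes. Every weak limit is supported on $\mathcal M$ and has upper $d$-density at most $1$ at each point. By the density comparison theorem it is at most $2^d\operatorname{vol}|_{\mathcal M}$, and differentiation gives $\theta\le1$. By (a), its support lies in $\{r_N\ge t\}$.

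**(c)** Take an interior Lebesgue point of $\theta$ with $\theta>0$, and move it to the origin, with tangent space $\mathbb R^d\times\{0\}$. Near the origin, $\mathcal M$ is the graph of a map $g$ with $g(0)=0$, $Dg(0)=0$ and $D^2g(0)=\mathrm{II}$. Put $A=s\,\mathrm{II}$, so that $\|A\|\le s/t<1$.

*There are no holes.* Let $\pi$ be the projection onto $\mathbb R^d$, and let $\chi$ be the local inverse of $\pi f$ on a small closed ball. The maps $\pi f_n\chi$ converge uniformly to the identity. For $y$ in the ball of half the radius and large $n$, Brouwer's theorem gives a fixed point of $y'\mapsto y+y'-\pi f_n\chi(y')$. So we can select points $(y,g_n(y))\in\mathcal M_n$ with $g_n\to g$ uniformly.

*The two inequalities.* Work in a small neighbourhood of the origin, with $n$ large. For a point of $G_n(t)$ above $x\in\mathbb R^d$, let $a_x$ be the affine map whose graph is its tangent plane. Its linear part satisfies $\|B_x\|\le\varepsilon$. With $b=|g_n(y)-a_x(y)|$, definition (1) gives

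$$
\frac b{\sqrt{1+\varepsilon^2}}\le\frac{(1+2\varepsilon^2)|y-x|^2+2b^2}{2t}.
$$

Shrinking the neighbourhood ensures $b\le\varepsilon t$. For small $\varepsilon$ we then get $b\le|y-x|^2/(2s)$. For two such points $x,x'$ it follows that

$$
|a_x(y)-a_{x'}(y)|\le\frac{|y-x|^2+|y-x'|^2}{2s}.
$$

Put $\delta=|x-x'|$. Taking $y=x$ gives $|a_x(x)-a_{x'}(x)|\le\delta^2/(2s)$. Taking $y=\frac12(x+x')\pm\frac12\delta e$ for a unit vector $e$, and subtracting, gives $\|B_x-B_{x'}\|\le\delta/s$.

*Rescaling.* Choose $\eta>0$ with $(1-2\eta)^d\theta(0)>\theta'$. Replace $x$ by $x/r$ and each map $a$ by $s\,a(r\,\cdot)/r^2$. The two inequalities become (2), and the rescaled $g$ tends to $V$ in $C^1$ on the unit cube as $r\to0$.

Take $r$ small and then $n$ large. By weak convergence and the distortion bound in (b), the rescaled projection of the nearby part of $G_n(t)$ has measure greater than $\theta'$ in $(-\frac12+\eta,\frac12-\eta)^d$. This projection is open, and the affine map is locally constant on it. It therefore contains finitely many disjoint closed cubes $E_j$, of total measure at least $\theta'$, each carrying one affine map $a_j$. By (a), for any prescribed $\varepsilon'>0$ we can also arrange

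$$
|a_j-V|\le\varepsilon',\qquad\|B_j-DV\|\le\varepsilon'\qquad\text{on }E_j.
$$

*Periodizing.* Extend the family by condition 1 of Definition 2.3. Within each unit cell, (2) is preserved. Points in different cells are at distance $\delta\ge2\eta$, and for them the two left sides of (2) are at most

$$
\|A\|\delta+2\varepsilon'\qquad\text{and}\qquad\tfrac12\|A\|\delta^2+\varepsilon'(2+\delta).
$$

Since $\|A\|<1$, (2) holds once $\varepsilon'$ is small in terms of $\eta$ and $\|A\|$. ∎

### A.2 Gluing the local constructions

*Proof of Theorem 2.10.* We choose three small parameters in order: $\eta$, then $r$, then $h$, with $1/r$ and $r/h$ integers. Constants $C$ depend only on $f$, $d$ and $D$.

*The decoder.* Divide $Z$ into cubes $Q$ of side $r$. Choose $z_Q\in Q$, taking a point where $\mathrm{II}$ is scalar if $Q$ contains one. Let $J$, $N_Q$ and $A$ be the Jacobian, normal projection and second fundamental form there. With $V$ and $P_h$ built from $A$, put

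$$
V_Q(z)=V(J(z-z_Q)),\qquad P_Q(z)=P_h(J(z-z_Q)).
$$

The Hessian of $N_Q(f-V_Q)$ vanishes at $z_Q$. On $Q$ it is bounded by $\omega(r)$, where $\omega(r)\to0$ as $r\to0$, uniformly in $Q$.

Let $I_h$ be affine interpolation on the standard triangulation of the grid of side $h$. The piecewise affine map $P_Q-I_hV_Q$ has size $O(h^2)$ and Lipschitz constant $O(h)$. Clip each of its coordinates between $\pm h\operatorname{dist}(z,\partial Q)$, and add the result to $I_hf$ on $Q$. This defines a ReLU decoder $F$.

As $h\to0$, $F-f$ tends to zero uniformly and in Lipschitz constant. Since $f$ is bi-Lipschitz, $F$ is injective for small $h$. Also for small $h$, the clipping is inactive at distance at least $\eta r$ from $\partial Q$, and there

$$
F=I_h(f-V_Q)+P_Q.
$$

*Admissible points.* Call $z\in Q$ *admissible* if it is at least $2\eta r$ from $\partial Q$, at least $\eta h$ from the boundary of its simplex, and has all phases at least $\eta$. By Lemma 2.9, for small $h$ the other points fill at most a fraction $C\eta$ of $Q$.

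For admissible $z$, any $z'\in Q$ and any $g\in C^2(Q)$,

$$
|\operatorname{Rem}I_hg(z,z')|\le C\eta^{-2}\|D^2g\|_\infty|z'-z|^2.\tag{8}
$$

Indeed, the remainder vanishes if $|z'-z|\le\eta h$. Otherwise (8) follows from the interpolation errors $Ch^2\|D^2g\|_\infty$ for values and $Ch\|D^2g\|_\infty$ for derivatives.

*The reach.* Let $z$ be admissible, and let $N$ be the normal projection of $F(Z)$ at $F(z)$. For small $h$ we have $\|N-N_Q\|\le Cr$. Suppose first that $|z'-z|\le\eta r$. Write $N=N_Q+(N-N_Q)$, and apply (8) to $N_Q(f-V_Q)$ and to $f-V_Q$. With Lemma 2.9 this gives

$$
|N(F(z')-F(z))|\le\tfrac12(1+h/\eta)^2K\,|J(z'-z)|^2+C\eta^{-2}(\omega(r)+r)|z'-z|^2,
$$

where $K$ is evaluated at the phases of $z$. We also have $|F(z')-F(z)|\ge(1-Cr)|J(z'-z)|$ and $K\le C/\eta$. For small $r$ and then small $h$, it follows that $1/R(F(z),F(z'))\le K+\eta$.

For $|z'-z|\ge\eta r$, the quantity $1/R(F(z),F(z'))$ converges uniformly to $1/R(f(z),f(z'))$ as $h\to0$. Thus, for small $h$ and every admissible $z$,

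$$
\frac1{r_N^{F(Z)}(F(z))}\le\max\Big\{K,\frac1{r_N(f(z))}\Big\}+\eta.\tag{9}
$$

*The limit.* The events $\{K<\lambda\}$ are boxes in the phases, so their frequencies converge uniformly in $\lambda$. Decrease $h$ until, in every cube and for every $\lambda$, the admissible points with $K<\lambda$ fill at least a fraction $\mathbb P(K<\lambda)-C\eta$. Let $f_n$ be the decoders obtained with $\eta_n\to0$ and $r_n\to0$. They do not depend on $t$.

Fix $t$ and a compact subset of the interior of $\mathcal M$ on which $r_N>t$. For large $n$, (9) shows that admissible points near its preimage with $K<1/t-\eta_n$ map into $G_n(t)$. The expressions in Lemma 2.9 are continuous in $t$ and $\mathrm{II}$, and the Jacobians of $f_n$ converge uniformly to that of $f$. The area formula and Fatou's lemma give $\theta\ge1-t\|\mathrm{II}\|_*$.

Every cube containing a scalar point uses the scalar construction. The same argument therefore gives $\theta\ge\prod_i(1-t|\kappa_i|)$ at almost every scalar point of $\{r_N>t\}$. Theorem 2.5 gives the reverse inequality. ∎
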